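# A short proof that sphere-constrained quadratic programming is in P

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel showed that a Turing machine can decide in polynomial time whether a quadratic function with integer data takes a value at most a given rational number on the unit ball. We give a short proof by elementary linear algebra. The distance from the optimal value to the threshold is shown to be either zero or at least half the smallest modulus of a nonzero eigenvalue of one symmetric matrix. The eigenvalues of that matrix are, up to a known factor, eigenvalues of an integer matrix. The proof uses no resultants, root separation theorem, Sturm sequences or S-lemma, and the singular ("hard") case needs no separate treatment. We also recover the polynomial-time approximation of a minimizer and the original bound on the number of iterations.

## 1 Quadratic minimization on the unit ball

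This paper concerns the optimization problem

$$\begin{array}{ll}\text{minimize} & f(x)=\tfrac12 x^THx+c^Tx\\ \text{subject to} & \|x\|\le 1,\end{array}\tag{1}$$

where $H$ is a symmetric $n\times n$ integer matrix, possibly indefinite, and $c$ is an integer vector. Vector norms are Euclidean and matrix norms are spectral. Trust region methods solve a problem of this form at each iteration. We write $\theta$ for its optimal value, which is in general irrational.

The decision problem QPSPHERE asks, given $H$, $c$ and a rational number $\zeta$, whether $\theta\le\zeta$. Vavasis and Zippel [1990] proved that it belongs to **P** by analyzing the bisection algorithm of Ye [1988] and Karmarkar [1989]. They use resultants and root separation once to obtain a convergence rate, and again to separate $\theta$ from $\zeta$. Each step needs a second argument in the *hard case*, where the Hessian of the Lagrangian is singular at the optimum. For the separation step, that argument uses two perturbation parameters, and its final estimates are omitted.

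The theorem can also be deduced from more general results. One route is through algorithms for a fixed number of quadratic constraints, which rest on real algebraic geometry; see Barvinok [1993] and Grigoriev and Pasechnik [2005]. The shortest route we know of applies the S-lemma (see Pólik and Terlaky [2007]) to obtain a linear matrix inequality in one variable. That inequality is then decided by the algorithm of Porkolab and Khachiyan [1997], or by determining the sign patterns of its leading minors with Sturm sequences. Written out in full, this route needs a proof of the S-lemma and a bit-complexity analysis of exact computation with real roots of polynomials.

Our first goal is a proof that needs none of these tools. It occupies Sections 2–4 and rests on two observations. First, a chain of three inequalities bounds the error in the computed value by the width of the bisection interval. Second, the number $\Delta=2(\theta-\zeta)$ satisfies both $v^TMv=\Delta$ and $\|Mv\|=|\Delta|$ for a suitable vector $v$ and symmetric matrix $M$. A tiny nonzero $\Delta$ would therefore force $M$ to have a tiny nonzero eigenvalue, which integrality forbids. We never construct a polynomial with root $\theta$, and this is why the hard case disappears.

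Our second goal is to recover the remaining conclusions of Vavasis and Zippel. Section 5 computes a minimizer to $p$ binary digits in time polynomial in $p$ and the input length. Section 6 matches their iteration count. Neither section is needed for membership in **P**.

Most of the ingredients are known. The bisection is that of Ye and Karmarkar. Moving to the sphere along a direction of small curvature, and comparing with the Lagrangian bound, is an idea of Moré and Sorensen [1983]. Lemma 1 is a variant of it, and is also close to the convex reformulations of Flippo and Jansen [1996] and Ho-Nguyen and Kılınç-Karzan [2017]. The description of the multiplier as an eigenvalue of the matrix $K$ in Section 4 goes back to Forsythe and Golub [1965]; see also Adachi et al. [2017] and Rontsis et al. [2019, Lemma 1]. The matrix $M$ is the one that occurs in the S-lemma. Lemma 2 adapts the textbook proof that algebraic integers form a ring. The step we have not seen elsewhere is the second observation above and its use in Theorem 1.

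## 2 A bisection algorithm

Write $\zeta=a/b$ with integers $a$ and $b\ge1$, taking $\zeta=0/1$ when no threshold is given. Let $L$ be the total binary length of the $n^2+n+2$ integers $h_{ij},c_i,a,b$, and put

$$m=\sum_{i,j}|h_{ij}|+\sum_i|c_i|+2|a|+b .$$

Then $n^2\le L$, $\log m=O(L)$, and $m\ge\|H\|+\|c\|+1$.

For $\mu\ge0$ define the Lagrangian

$$f_\mu(x)=f(x)+\tfrac{\mu}{2}\left(\|x\|^2-1\right).$$

It is at most $f$ on the unit ball and equals $f$ on the unit sphere. When $H+\mu I$ is positive definite, $f_\mu$ is convex and is minimized over $\mathbb R^n$ at

$$x_\mu=-(H+\mu I)^{-1}c .$$

Call $\mu$ *high* if $\mu>0$, the matrix $H+\mu I$ is positive definite, and $\|x_\mu\|<1$. Call every other $\mu\ge0$ *low*. Thus $0$ is low. The number $m$ is high, because every eigenvalue of $H+mI$ exceeds $\|c\|$.

The algorithm starts with $[\ell,u]=[0,m]$. At each step the midpoint replaces $u$ if it is high, and replaces $\ell$ if it is low.

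**Lemma 1** *If $\ell$ is low, $u$ is high and $\ell<u$, then*

$$f_u(x_u)\;\le\;\theta\;\le\;f_\ell(x_u)\;\le\;f_u(x_u)+\tfrac12(u-\ell).$$

PROOF. The first inequality holds because $f_u(x_u)\le f_u(y)\le f(y)$ for every feasible $y$. The third holds because $f_\ell(x_u)-f_u(x_u)=\frac12(u-\ell)(1-\|x_u\|^2)$.

The second is immediate if $\ell=0$. If $\ell>0$, we find a point $w$ with $\|w\|\ge1$ such that $f_\ell\le f_\ell(x_u)$ on the segment from $x_u$ to $w$. When $H+\ell I$ is positive definite, $w=x_\ell$ will do, since $\ell$ is low and $f_\ell$ is convex. Otherwise choose $d$ with $\|d\|\ge2$ and $d^T(H+\ell I)d\le0$, fix its sign so that $d^T\nabla f_\ell(x_u)\le0$, and take $w=x_u+d$. The segment meets the unit sphere at a point $y$, and $\theta\le f(y)=f_\ell(y)\le f_\ell(x_u)$. ∎

Let $[\ell_k,u_k]$ be the interval after $k$ steps, and let $g_k$ be the rational number $f_{u_k}(x_{u_k})$. By the lemma,

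$$0\le\theta-g_k\le 2^{-k-1}m. \tag{2}$$

The classical optimality conditions follow. The intervals shrink to a point $\mu^*\ge0$. Since $f_{u_k}\ge g_k$ on $\mathbb R^n$, passing to the limit gives $f_{\mu^*}\ge\theta$ on $\mathbb R^n$. On the other hand, a minimizer $x^*$ of (1) satisfies $f_{\mu^*}(x^*)\le f(x^*)=\theta$. So equality holds, and $x^*$ is an unconstrained minimizer of $f_{\mu^*}$. Hence $B=H+\mu^*I$ is positive semidefinite, and

$$Bx^*=-c,\qquad \mu^*\left(1-\|x^*\|^2\right)=0,\qquad 2\theta=c^Tx^*-\mu^*. \tag{3}$$

The last equation comes from substituting the first into $2f_{\mu^*}(x^*)=x^{*T}Bx^*+2c^Tx^*-\mu^*$.

## 3 Linear algebra

Gaussian elimination solves a nonsingular rational linear system in polynomial time on a Turing machine (Edmonds [1967]). The reason is that, once denominators are cleared, the entries produced by elimination and the entries of the solution are quotients of minors of the augmented matrix. A minor of order $j$ with entries bounded by $T$ is at most $j!\,T^j$ in absolute value. The same computation tests definiteness: a symmetric matrix is positive definite exactly when elimination without row exchanges meets only positive pivots.

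The multipliers tested in the first $k$ steps are multiples of $2^{-k}$ in $[0,m]$. Therefore $g_k$ can be computed in time polynomial in $L$ and $k$.

We need one more fact, which is the only place where integrality enters the separation bound.

**Lemma 2** *Let $A$ and $J$ be $r\times r$ integer matrices, and let $\mu$ be an eigenvalue of an $s\times s$ integer matrix $K$. Suppose $R\ge\max(1,\|A\|+\|J\|\,\|K\|)$. Then every nonzero eigenvalue $\lambda$ of $A+\mu J$ satisfies $|\lambda|\ge R^{1-rs}$.*

PROOF. Using Kronecker products, form the integer matrix

$$W=A\otimes I+J\otimes K$$

of order $rs$. If $(A+\mu J)v=\lambda v$ and $Kz=\mu z$, then $W(v\otimes z)=\lambda\,(v\otimes z)$. Hence $\lambda$ is an eigenvalue of $W$.

The product of the nonzero eigenvalues of $W$, with multiplicity, is up to sign the lowest nonzero coefficient of its characteristic polynomial. It therefore has modulus at least $1$. Apart from $\lambda$ it has at most $rs-1$ factors, each of modulus at most $\|W\|\le R$. ∎

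## 4 Polynomial time

We now show that $\theta$ cannot be very close to $\zeta$ without being equal to it. Put

$$\gamma=(2m^3)^{-2n(n+1)} .$$

**Theorem 1** *Either $\theta=\zeta$ or $|\theta-\zeta|\ge\gamma/2$.*

PROOF. We first exhibit a $2n\times2n$ integer matrix $K$ that has $\mu^*$ as an eigenvalue and satisfies $\|K\|\le m^2$. If $\mu^*=0$, take $K=0$. Otherwise $\|x^*\|=1$ by (3), so the matrix

$$B^2-cc^T=B\,(I-x^*x^{*T})\,B$$

has a null vector $z\neq0$. Since $B-H=\mu^*I$, the matrix

$$K=\begin{pmatrix}-H&I\\ cc^T&-H\end{pmatrix}\qquad\text{satisfies}\qquad K\begin{pmatrix}z\\ Bz\end{pmatrix}=\mu^*\begin{pmatrix}z\\ Bz\end{pmatrix},$$

and $\|K\|\le\|H\|+\max(1,\|c\|^2)\le m^2$.

Next define the symmetric matrices of order $n+1$

$$A=\begin{pmatrix}H&c\\ c^T&-2\zeta\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-1\end{pmatrix},\qquad M=A+\mu^*J .$$

We have $\|A\|\le m$ and $b\le m$, so Lemma 2 applies to the integer matrices $bA$ and $bJ$ with $R=2m^3$. It shows that every nonzero eigenvalue of $M$ has modulus at least $R^{1-2n(n+1)}/b\ge\gamma$. Expanding any vector $v$ in an orthonormal eigenbasis of $M$, with coordinates $v_i$ and eigenvalues $\lambda_i$, we obtain

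$$\|Mv\|^2=\sum_i\lambda_i^2v_i^2\;\ge\;\gamma\sum_i|\lambda_i|\,v_i^2\;\ge\;\gamma\,|v^TMv| . \tag{4}$$

Finally, let $v=(x^*,1)$ and $\Delta=2(\theta-\zeta)$. By (3),

$$Mv=\begin{pmatrix}Bx^*+c\\ c^Tx^*-\mu^*-2\zeta\end{pmatrix}=\begin{pmatrix}0\\ \Delta\end{pmatrix}.$$

Thus (4) reads $\Delta^2\ge\gamma|\Delta|$, so $\Delta=0$ or $|\Delta|\ge\gamma$. ∎

**Theorem 2** *Given a symmetric integer matrix $H$, an integer vector $c$ and a rational number $\zeta$, a Turing machine can determine in polynomial time which of $\theta<\zeta$, $\theta=\zeta$ and $\theta>\zeta$ holds. In particular, QPSPHERE is in* **P**.

PROOF. Let $k$ be the least integer with $2^{-k}m<\gamma/2$. Then $k=O(n^2\log(2m))$, so $g_k$ is computable in polynomial time. By (2), $|\theta-g_k|<\gamma/4$. If $\theta=\zeta$, then $|g_k-\zeta|<\gamma/4$. If not, Theorem 1 shows that $|g_k-\zeta|>\gamma/4$ and that $g_k-\zeta$ has the sign of $\theta-\zeta$. Comparing $g_k$ with $\zeta\pm\gamma/4$ gives the answer. ∎

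This completes the proof of the main theorem.

## 5 Approximating a minimizer

The proof of Lemma 1 already produces a nearly optimal point. It remains to make that point rational.

**Theorem 3** *From the interval reached after $k$ steps one can compute, in time polynomial in $L$ and $k$, a rational vector $y$ with $\|y\|\le1$ and $f(y)-\theta\le2^{-k}m$.*

PROOF. Write $[\ell,u]$ for the interval. Lemma 1 gives $f_\ell(x_u)\le\theta+2^{-k-1}m$, so if $\ell=0$ we take $y=x_u$.

If $\ell>0$, we compute a rational point $w$ as in the proof of Lemma 1. Only the direction $d$ needs comment. Let

$$\begin{pmatrix}C&q\\ q^T&\sigma\end{pmatrix}$$

be the smallest leading block of $H+\ell I$ that is not positive definite, where $\sigma$ is a scalar and $C$ may be empty. Then $d=\pm2(-C^{-1}q,1,0,\dots,0)$ satisfies $\|d\|\ge2$ and $d^T(H+\ell I)d=4(\sigma-q^TC^{-1}q)\le0$.

Now halve the segment from $x_u$ to $w$ repeatedly, keeping one end of norm less than $1$ and the other of norm at least $1$. Stop when its length is at most $2^{-k-1}$. Since $w$ has polynomial bit length, this takes polynomial time. The inner end $y$ satisfies $1-\|y\|^2\le2^{-k}$, and so

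$$f(y)=f_\ell(y)+\tfrac\ell2\left(1-\|y\|^2\right)\le f_\ell(x_u)+2^{-k-1}m\le\theta+2^{-k}m .\qquad ∎$$

Accuracy in the value implies accuracy in the point. Error bounds of this kind, with exponent $1/4$, are due to Jiang and Li [2019]. Here Lemma 2 supplies an explicit constant.

**Theorem 4** *For each integer $p\ge0$, a rational feasible point within distance $2^{-p}$ of some minimizer of (1) can be computed in time polynomial in $L$ and $p$.*

PROOF. Let $\eta=4^{-p-1}$, and use Theorem 3 to find a feasible $y$ with $2(f(y)-\theta)\le\gamma\eta^2$. Expanding $f_{\mu^*}$ about $x^*$ gives, for every $x$,

$$2(f(x)-\theta)=(x-x^*)^TB(x-x^*)+\mu^*\left(1-\|x\|^2\right). \tag{5}$$

Both terms are nonnegative for feasible $x$. Let $P$ be the orthogonal projector onto $\ker B$, let $Q=I-P$, and let $\rho=(1-\|Qx^*\|^2)^{1/2}$. By (5), the minimizers are the points $Qx^*+z$ with $z\in\ker B$ and $\|z\|\le\rho$, where $\|z\|=\rho$ is required if $\mu^*>0$.

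Apply Lemma 2, with the same $K$ and $R$ as in Theorem 1, to $B=H+\mu^*I$ and to the $1\times1$ matrix $(\mu^*)$. Their nonzero eigenvalues are at least $\gamma$. Hence (5) gives $\|Qy-Qx^*\|\le\eta$, and also $1-\|y\|^2\le\eta^2$ if $\mu^*>0$. It follows that

$$\|Py\|^2-\rho^2=\left(\|y\|^2-1\right)+\left(\|Qx^*\|^2-\|Qy\|^2\right)$$

is at most $2\eta$, and is at least $-3\eta$ if $\mu^*>0$.

If $\mu^*=0$ and $\|Py\|\le\rho$, take $z=Py$. Otherwise $\bigl|\,\|Py\|-\rho\,\bigr|\le\sqrt{3\eta}$, and we take for $z$ the vector $Py$ rescaled to length $\rho$. (If $Py=0$ here, then $\mu^*>0$, and we take $z=Px^*$, which has length $\rho$.) In each case $Qx^*+z$ is a minimizer whose distance from $y$ is at most $\sqrt{\eta^2+3\eta}\le2\sqrt\eta=2^{-p}$. ∎

## 6 The number of iterations

Theorem 2 uses $O(n^2\log(2m))$ steps. Outside the hard case, Vavasis and Zippel obtain $O(n^2\log n+nL)$, which is smaller when a few input numbers are much longer than the rest. A closer count gives their bound in all cases.

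**Theorem 5** *Theorem 1 also holds with $\gamma=2^{-16nL}$. Consequently $O(nL)$ bisection steps suffice in Theorem 2.*

PROOF. Take $A$, $J$ and $K$ from the proof of Theorem 1. As in Lemma 2, the eigenvalues of $M$ are roots of $\chi(t)=\det(tI-A\otimes I-J\otimes K)$. It suffices to show that the nonzero roots of $\chi$ have modulus at least $2^{-16nL}$.

Write $K=K_0+\alpha\beta^T$, where $\alpha=(0,c)$, $\beta=(c,0)$, and $K_0$ is $K$ with the block $cc^T$ replaced by zero. If $K=0$, take $K_0$, $\alpha$ and $\beta$ to be zero. By the Schur complement formula,

$$\chi(t)=\det\begin{pmatrix}tI-A\otimes I-J\otimes K_0& J\otimes\alpha\\ I_{n+1}\otimes\beta^T& I_{n+1}\end{pmatrix}.$$

Each entry of this matrix is a signed sum of terms $t$, $1$, $h_{ij}$, $c_i$ and $\zeta$, where $2\zeta$ counts as two terms. In the whole matrix, each of $h_{ij}$, $c_i$ and $\zeta$ occurs at most $8n$ times. The terms $t$ and $1$ together occur at most $(3n+1)(n+1)\le8n^2$ times. Only $2n$ rows contain $\zeta$, so $\psi=b^{2n}\chi$ has integer coefficients.

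Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. A matrix $Z$ of polynomials satisfies $\|\det Z\|_1\le\prod_i\sum_j\|z_{ij}\|_1$. For our matrix this is at most the product of $1+\|\tau\|_1$ over all occurrences of terms $\tau$. Now $|\zeta|\le|a|$, and the product of $1+|e|$ over all input integers $e$, including $b$, is at most $2^L$. Therefore

$$\|\psi\|_1\le2^{8nL+8n^2}\le2^{16nL}.$$

Divide $\psi$ by a power of $t$ so that $\psi(0)\ne0$. A root $\lambda$ with $0<|\lambda|\le1$ then satisfies $1\le|\psi(0)|=|\psi(\lambda)-\psi(0)|\le|\lambda|\,\|\psi\|_1$, which is the required bound. ∎
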